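# A Short Proof and a Correction of an Approximation Theorem for Set-Valued Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a weak quasi-variational inequality in $\mathbb R^m$ with a compact-valued operator, together with its dual. The main approximation theorem of Diem and Khanh asserts, under each of three convergence hypotheses, that limits of couples of $\varepsilon^k$-solutions are couples of $\varepsilon_1$-solutions for every $\varepsilon_1>\varepsilon=\lim_k\varepsilon^k$. We give one short argument, directly from the definitions, that treats both problems at once and reaches the tolerance $\varepsilon$ itself. The assertions on epi/hypo- and lopsided convergence and on their weak types are proved in full, after correction of a misprinted sign. The assertion on epi- and hypo-convergence is false as stated. We give a counterexample and show that it holds for a limit couple exactly when the dual component is feasible. Feasibility is automatic if the fixed-point sets of the approximating constraint maps are uniformly bounded. We also shorten the passage from approximate solutions to approximate equilibrium flows of traffic networks with arc capacities.

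**Keywords** Set-valued quasi-variational inequalities · dual problems · epi/hypo- and lopsided convergence · approximate solutions · traffic networks

**Mathematics Subject Classification** 49J40 · 49J53 · 90B20 · 90C31

## 1 Introduction

When a problem is replaced by a sequence of approximating problems, one needs to know whether limits of their solutions solve the original one. For problems described by bifunctions, the standard tools are the epi/hypo- and lopsided convergence of Attouch and Wets [1,2]. Jofré and Wets [6] developed lopsided convergence for the stability analysis of variational inequalities and equilibria. Nonrectangular domains, which arise when the constraint set depends on the unknown, were treated by Royset and Wets [9] and by Diem and Khanh [4]. Convergence of solutions of quasi-variational inequalities under assumptions on the data was studied by Lignola and Morgan [7]. See [3] for recent related results on value functions.

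The closest work is that of Diem and Khanh [5]. Its main approximation result, [5, Theorem 4.1], concerns couples of approximate solutions of a weak set-valued quasi-variational inequality and its dual. The proof given there, the only one we know, rests on four propositions. Propositions 3.2 and 3.4 compare the two inequalities with quasi-equilibrium problems for two different bifunctions, at the cost of a larger tolerance. Propositions 4.1 and 4.2 then pass to the limit in each problem separately.

Our starting point is that these two bifunctions are one function, up to a sign and the order of the variables. The dual problem is the primal one with the constraint map inverted, and the dual hypotheses transform in the same way. A single inequality then settles all cases, with no auxiliary propositions and no loss of tolerance. The passage to the limit is itself not new: it occurs in [5] and underlies the results on minsup-points in [6,9]. What is gained is that it is carried out for both problems together.

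The argument also exposes the one place where the two problems differ, and there [5, Theorem 4.1(ii)] fails: a limit of dual solutions need not be dual feasible. That assertion therefore cannot be proved as printed. We prove it for every limit couple whose dual component is feasible, a condition that its conclusion requires.

Section 2 recalls the convergence notions, and Sect. 3 puts the two problems in a common form. Section 4 contains the theorem, its proof, and the counterexample. Traffic networks are treated in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

We write li and ls for lower and upper limits of numbers. Subsequences are indexed by infinite sets $I\subset\mathbb N$. Once $I$ is fixed, all limits are taken along $I$. The outer limit $\mathrm{Ls}_kM^k$ of sets $M^k$ consists of all limits of points $x^k\in M^k$, $k\in I$, with $I$ arbitrary.

For $\mathcal D:\mathbb R^m\rightrightarrows\mathbb R^m$, put
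$$\mathrm{dom}\,\mathcal D:=\{x\mid\mathcal D(x)\ne\emptyset\},\quad \mathrm{gph}\,\mathcal D:=\{(x,y)\mid y\in\mathcal D(x)\},\quad \mathcal D^{-1}(y):=\{x\mid y\in\mathcal D(x)\}.$$
Let $A:=\mathrm{dom}\,\mathcal D$ and $B:=\mathrm{dom}\,\mathcal D^{-1}$, and define $A^k,B^k$ likewise from maps $\mathcal D^k$. Consider $\Psi^k:\mathrm{gph}\,\mathcal D^k\to\mathbb R$ and $\Psi:\mathrm{gph}\,\mathcal D\to\mathbb R$. The following notions are those of [5].

**Definition 2.1** (epi/hypo- and lopsided convergence) $\Psi^k$ *e/h-converge* to $\Psi$ if the following hold for every $I$.

(a) Let $x^k\in A^k$ tend to $x$. If $x\in A$, each $y\in\mathcal D(x)$ is a limit of points $y^k\in\mathcal D^k(x^k)$ with $\mathrm{li}_k\Psi^k(x^k,y^k)\ge\Psi(x,y)$. If $x\notin A$, there are $y^k\in\mathcal D^k(x^k)$ with $\Psi^k(x^k,y^k)\to+\infty$.

(b) Let $y^k\in B^k$ tend to $y$. If $y\in B$, each $x\in\mathcal D^{-1}(y)$ is a limit of points $x^k\in(\mathcal D^k)^{-1}(y^k)$ with $\mathrm{ls}_k\Psi^k(x^k,y^k)\le\Psi(x,y)$. If $y\notin B$, there are $x^k\in(\mathcal D^k)^{-1}(y^k)$ with $\Psi^k(x^k,y^k)\to-\infty$.

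*Mis-lop convergence* consists of (a) and one further condition, and *mai-lop convergence* consists of (b) and one further condition [5, Definitions 2.4 and 2.5]. We do not use these further conditions. The *weak* types, marked by "w-", impose the requirements only for $I=\mathbb N$.

**Definition 2.2** (epi- and hypo-convergence) $\Psi^k$ *epi-converge* to $\Psi$ if

(a) whenever $z^k\in\mathrm{gph}\,\mathcal D^k$ tend to $z$ along some $I$, one has $\mathrm{li}_k\Psi^k(z^k)\ge\Psi(z)$ if $z\in\mathrm{gph}\,\mathcal D$, and $\Psi^k(z^k)\to+\infty$ otherwise;

(b) each $z\in\mathrm{gph}\,\mathcal D$ is a limit of points $z^k\in\mathrm{gph}\,\mathcal D^k$, $k\in\mathbb N$, with $\mathrm{ls}_k\Psi^k(z^k)\le\Psi(z)$.

They *hypo-converge* to $\Psi$ if $-\Psi^k$ epi-converge to $-\Psi$.

**Definition 2.3** (strong inclusion) We write $\mathrm{gph}\,\mathcal D\sqsubset\mathrm{Li}_k\,\mathrm{gph}\,\mathcal D^k$ if, for every $(x,y)\in\mathrm{gph}\,\mathcal D$ and every $I$,

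(a) whenever $x^k\in A^k$ tend to $x$, some $y^k\in\mathcal D^k(x^k)$ tend to $y$;

(b) whenever $y^k\in B^k$ tend to $y$, some $x^k\in(\mathcal D^k)^{-1}(y^k)$ tend to $x$.

This is the sense in which strong inclusion is used in the proofs of [5]. Its wording there also admits a stronger reading: for $(x^k,y^k)\in\mathrm{gph}\,\mathcal D^k$, one has $x^k\to x$ if and only if $y^k\to y$. Our theorem needs only the weaker property, and our counterexample has the stronger one.

## 3 Set-Valued Quasi-Variational Inequalities

### 3.1 Primal and Dual Problems

Let $\mathcal T:\mathbb R^m\rightrightarrows(\mathbb R^m)^*$ have nonempty compact values, and let $\mathcal K:\mathbb R^m\rightrightarrows\mathbb R^m$. Put $A:=\{x\mid x\in\mathcal K(x)\}$ and $B:=\mathcal K(A)$. As in [5], we restrict $\mathcal K$ to $A$, so that $\mathrm{dom}\,\mathcal K=A$ and $\mathrm{dom}\,\mathcal K^{-1}=B$. Points of $B$ are called *dual feasible*. Only the values of $\mathcal T$ on $B\supset A$ matter below.

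**Definition 3.1** (approximate solutions) For $\varepsilon\ge0$, the sets of $\varepsilon$-solutions of the weak quasi-variational inequality and of its dual are
$$\varepsilon\text{-Sol(wQVI)}:=\{x\in A\mid\forall y\in\mathcal K(x),\ \exists t\in\mathcal T(x),\ \langle t,y-x\rangle\ge-\varepsilon\},$$
$$\varepsilon\text{-Sol(DwQVI)}:=\{y\in B\mid\forall x\in\mathcal K^{-1}(y),\ \exists t\in\mathcal T(y),\ \langle t,y-x\rangle\le\varepsilon\}.$$

The hypotheses of [5] are expressed through two bifunctions on $\mathrm{gph}\,\mathcal K$:
$$\Phi(x,y):=\max_{t\in\mathcal T(x)}\langle t,y-x\rangle,\qquad\hat\Phi(x,y):=\min_{t\in\mathcal T(y)}\langle t,y-x\rangle.$$

### 3.2 A Common Form

Set $f(u,v):=\min_{t\in\mathcal T(u)}\langle t,u-v\rangle$. Then
$$-\Phi(x,y)=f(x,y),\qquad\hat\Phi(x,y)=f(y,x).\tag{1}$$
Since the minimum is attained, each set in Definition 3.1 equals
$$\{u\in\mathrm{dom}\,R\mid f(u,v)\le\varepsilon\ \text{ for all }v\in R(u)\},\tag{2}$$
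with $R=\mathcal K$ for the primal problem and $R=\mathcal K^{-1}$ for the dual one.

## 4 Approximations of Set-Valued Quasi-Variational Inequalities

Let $(\mathcal T^k,\mathcal K^k)$ be data of the same kind, and mark the associated objects by the index $k$. Put
$$Z^k:=\varepsilon^k\text{-Sol(wQVI}^k)\times\varepsilon^k\text{-Sol(DwQVI}^k),\qquad Z:=\varepsilon\text{-Sol(wQVI)}\times\varepsilon\text{-Sol(DwQVI)}.$$

**Theorem 4.1** (limits of primal-dual couples) *Let $\varepsilon^k,\varepsilon\ge0$ and $\varepsilon^k\to\varepsilon$.*

(i) *Suppose that $-\Phi^k$ e/h- or mis-lop converge to $-\Phi$, and that $-\hat\Phi^k$ e/h- or mai-lop converge to $-\hat\Phi$. Then $\mathrm{Ls}_kZ^k\subset Z$.*

(ii) *Suppose that $\mathrm{gph}\,\mathcal K\sqsubset\mathrm{Li}_k\,\mathrm{gph}\,\mathcal K^k$, that $-\Phi^k$ epi-converge to $-\Phi$, and that $-\hat\Phi^k$ hypo-converge to $-\hat\Phi$. Then a couple $(x,y)\in\mathrm{Ls}_kZ^k$ lies in $Z$ if and only if $y\in B$. If $\bigcup_kA^k$ is bounded, this is always the case.*

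(iii) *Suppose that the convergences in* (i) *hold in the weak sense. If a whole sequence $(x^k,y^k)\in Z^k$ tends to $(x,y)$, then $(x,y)\in Z$.*

*Proof* Let $(x^k,y^k)\in Z^k$ tend to $(x,y)$ along $I$, where $I=\mathbb N$ in case (iii). Let $(u^k,u,R^k,R)$ stand for either $(x^k,x,\mathcal K^k,\mathcal K)$ or $(y^k,y,(\mathcal K^k)^{-1},\mathcal K^{-1})$. We have to place $u$ in the set (2). Call any sequence $v^k\in R^k(u^k)$, $k\in I$, a *selection*. Since $u^k$ is an $\varepsilon^k$-solution,
$$\mathrm{ls}_kf^k(u^k,v^k)\le\varepsilon\quad\text{for every selection.}\tag{3}$$

(i) and (iii). By (1), Definition 2.1(a) for $-\Phi^k$ and Definition 2.1(b) for $-\hat\Phi^k$ say the same thing. If $u\notin\mathrm{dom}\,R$, some selection has $f^k(u^k,v^k)\to+\infty$, which (3) excludes. For each $v\in R(u)$, some selection has $f(u,v)\le\mathrm{li}_kf^k(u^k,v^k)$, so (3) gives $f(u,v)\le\varepsilon$.

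(ii). By (1), in both cases $f^k$ on $\mathrm{gph}\,R^k$ epi-converge to $f$ on $\mathrm{gph}\,R$. By Definition 2.2(a) and (3), every cluster point $v$ of a selection therefore satisfies $v\in R(u)$ and $f(u,v)\le\varepsilon$. By the strong inclusion, every $v\in R(u)$ is such a point. Hence $u$ lies in (2) if and only if $R(u)\ne\emptyset$.

In the primal case, the selection $v^k=x^k$ gives $x\in R(x)$. In the dual case, $R(y)\neq\emptyset$ means $y\in B$. This holds if $\bigcup_kA^k$ is bounded, because any selection $v^k\in R^k(y^k)\subset A^k$ then has a cluster point. □

The condition $y\in B$ is absent from [5, Theorem 4.1(ii)]. It cannot be omitted, even for data with compact convex values.

*Example 4.1* (a limit of dual solutions may be infeasible) Let $m=1$, $\varepsilon^k=\varepsilon=0$, and $\mathcal T^k\equiv\mathcal T\equiv\{0\}$. Before restriction to the fixed points, let $\mathcal K\equiv\{0\}$ and, for $k\ge1$,
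$$\mathcal K^k(x)=\begin{cases}[1,k]&\text{if }x=k,\\ \{0\}&\text{otherwise.}\end{cases}$$
Then $A=B=\{0\}$, $A^k=\{0,k\}$, and $B^k=\{0\}\cup[1,k]$. After restriction,
$$\mathrm{gph}\,\mathcal K=\{(0,0)\},\qquad\mathrm{gph}\,\mathcal K^k=\{(0,0)\}\cup(\{k\}\times[1,k]).$$
Take $(x^k,y^k)\in\mathrm{gph}\,\mathcal K^k$, $k\in I$. If $x^k$ converges, or if $y^k\to0$, then $(x^k,y^k)=(0,0)$ for all large $k$. So the strong inclusion holds in both readings. All the bifunctions vanish, so the epi- and hypo-convergence hold as well. However, $(0,1)\in Z^k$ for every $k$, while $1\notin B$. Thus $1$ is not an $\varepsilon_1$-solution of (DwQVI) for any $\varepsilon_1$.

*Remark 4.1* (i) In [5, Theorem 4.1], the limit couple is asserted to consist of $\varepsilon_1$-solutions for $\varepsilon_1>\varepsilon$. This follows from membership in $Z$, as the solution sets grow with the tolerance. Moreover, every dual $\varepsilon_1$-solution lies in $B$. Hence Theorem 4.1(ii) covers every limit couple for which the conclusion printed in [5] is true.

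(ii) Part (i) of that theorem is printed with $\hat\Phi^k$, rather than $-\hat\Phi^k$, converging to $-\hat\Phi$. This is a misprint: its proof invokes [5, Proposition 4.2(i)], which has the minus sign, as do its parts (ii) and (iii).

(iii) Our argument for $x$ uses neither $y^k$ nor the hypotheses on $\hat\Phi^k$, and symmetrically for $y$. It therefore gives the primal and dual conclusions separately. The conditions involving $\pm\infty$ serve only to show that $u\in\mathrm{dom}\,R$. If this is known, the *inside* types of convergence of [5], which omit those conditions, suffice.

## 5 Approximations of Traffic Networks

### 5.1 Traffic Networks with Set-Valued Costs and Elastic Demands

We use the model of [5]. The network has a finite set $L$ of arcs with capacities $c_\ell>0$ and a set $W$ of origin-destination pairs. The pair $w$ is joined by a set $P_w$ of paths. There are $m$ paths in all, each containing at least one arc. A flow $F\in\mathbb R^m_+$ puts the load $a_\ell(F):=\sum_{p\ni\ell}F_p$ on arc $\ell$. Given demands $d_w(H)$ and a demand tolerance $\beta(H)$, let
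$$\mathcal K(H):=\Big\{F\in\mathbb R^m_+\ \Big|\ a_\ell(F)\le c_\ell\ \ \forall\ell\in L,\ \ \Big|\sum_{p\in P_w}F_p-d_w(H)\Big|\le\beta(H)\ \ \forall w\in W\Big\}.$$
The cost vectors at $H\in\mathbb R^m_+$ form a nonempty compact set $\mathcal T(H)$.

Let $H\in\mathcal K(H)$ and $p,q\in P_w$. The Wardrop condition [11] with tolerance $\eta$, in the form proposed in [5], is
$$t_p<t_q\ \Longrightarrow\ H_q\le\frac{\eta}{t_q-t_p}\ \text{ or }\ c_\ell-a_\ell(H)\le\frac{\eta}{t_q-t_p}\ \text{ for some }\ell\in p.\tag{4}$$
The second alternative expresses approximate saturatedness of $p$. In [5] this term is introduced for $\eta/(t_q-t_p)\le c_\ell$; we use the same inequality for all values. With $e_p$ denoting the unit vectors, define
$$s:=\min\Big\{H_q,\ \min_{\ell\in p}\big(c_\ell-a_\ell(H)\big)\Big\},\qquad F^{pq}:=H+s(e_p-e_q).\tag{5}$$

**Definition 5.1** (approximate equilibrium flows) Let $\varepsilon\ge0$, and let $\theta:\mathbb R^m\to\mathbb R$ be positive away from $0$. A flow $H\in\mathcal K(H)$ is

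(i) a *weak $\varepsilon$-equilibrium flow* if, for all $w$ and $p,q\in P_w$, some $t\in\mathcal T(H)$ satisfies (4) with $\eta=\varepsilon$;

(ii) an *$\varepsilon$-equilibrium flow* if one $t\in\mathcal T(H)$ does so for all $w,p,q$;

(iii) a *weak $\varepsilon\theta$-equilibrium flow* if (i) holds with $\eta=\varepsilon\theta(H-F^{pq})$ instead.

The argument of $\theta$ is left unspecified in [5, Definition 5.3(iii)]. The choice in (iii) is ours, and part (iii) below is claimed only for this choice.

The next result corresponds to [5, Theorem 5.1]. Shifting flow from one path to another is the classical device, see [5,8,10]. Here the shifted amount (5) depends on neither $t$ nor $\varepsilon$, so one test flow serves all three cases.

**Theorem 5.1** (from approximate solutions to equilibrium flows) *Let $\varepsilon,\theta$ be as in Definition 5.1, and let $H\in\mathcal K(H)$.*

(i) *If $H\in\varepsilon\text{-Sol(wQVI)}$, then $H$ is a weak $\varepsilon$-equilibrium flow.*

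(ii) *If some $t\in\mathcal T(H)$ satisfies $\langle t,F-H\rangle\ge-\varepsilon$ for all $F\in\mathcal K(H)$, then $H$ is an $\varepsilon$-equilibrium flow.*

(iii) *If for each $F\in\mathcal K(H)$ some $t\in\mathcal T(H)$ satisfies $\langle t,F-H\rangle\ge-\varepsilon\theta(H-F)$, then $H$ is a weak $\varepsilon\theta$-equilibrium flow.*

*Proof* Fix $w$ and $p,q\in P_w$. The flow $F^{pq}$ is nonnegative because $0\le s\le H_q$. It has the same total as $H$ on each origin-destination pair. Loads increase only on arcs $\ell\in p$, and by at most $s\le c_\ell-a_\ell(H)$. Hence $F^{pq}\in\mathcal K(H)$.

Testing the hypothesis at $F^{pq}$ gives $t\in\mathcal T(H)$ with $s(t_q-t_p)\le\eta$, where $\eta$ is as in Definition 5.1. In case (ii), $t$ does not depend on $w,p,q$. If $t_p<t_q$, then $s\le\eta/(t_q-t_p)$. By (5), this is exactly the conclusion of (4). □

### 5.2 Approximating Networks

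Consider traffic problems on the same network, with the same capacities, and with costs $\mathcal T^k$ and demands $d_w^k$. All the sets $A^k$ lie in $[0,\max_\ell c_\ell]^m$. For these problems, the hypotheses of Theorem 4.1(ii) therefore give $\mathrm{Ls}_kZ^k\subset Z$ with no further condition.

**Corollary 5.1** (limits are weak approximate equilibrium flows) *Let $\varepsilon^k\ge0$ tend to $\varepsilon$, and let $H^k\in\varepsilon^k\text{-Sol(wQVI}^k)$ tend to $H$ along $I$. Then $H$ is a weak $\varepsilon$-equilibrium flow in each of the following cases:*

(i) *$-\Phi^k$ e/h- or mis-lop converge to $-\Phi$;*

(ii) *$-\Phi^k$ epi-converge to $-\Phi$ and $\mathrm{gph}\,\mathcal K\sqsubset\mathrm{Li}_k\,\mathrm{gph}\,\mathcal K^k$;*

(iii) *$I=\mathbb N$ and $-\Phi^k$ w-e/h- or w-mis-lop converge to $-\Phi$.*

*Proof* The primal case of the proof of Theorem 4.1 gives $H\in\varepsilon\text{-Sol(wQVI)}$. Apply Theorem 5.1(i). □

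## 6 Concluding Remarks

Once the weak quasi-variational inequality and its dual are written in the form (2), their approximation reduces to inequality (3). This proves parts (i) and (iii) of [5, Theorem 4.1], with the sign corrected and with $\varepsilon$ in place of $\varepsilon_1$. It proves part (ii) under the necessary and sufficient condition that the dual limit be feasible.

The extra condition arises only in the dual problem. A primal solution is always one of its own test points, so a convergent selection is available. The test points of a dual solution may all escape to infinity, as in Example 4.1, and hypo-convergence gives no information about such points.
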